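# Annotation at the Entropy Limit using Multi-Scale MAP Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a model is a lower bound on the average number of binary questions needed to annotate a structured label. We show that this limit can be approached in polynomial time for every supermodular model, including graph-cut models for which approximate inference is #BIS-hard. For each fixed $\epsilon>0$, our algorithm recovers any labeling $y$ with at most $(1+\epsilon)\log_2(1/p(y))+5$ questions in expectation, where $p$ is the Gibbs distribution. The overhead depends neither on the number of pixels nor on the coupling strengths. The algorithm rests on a new MAP perturbation bound, in which polynomially many copies of the model share their labels in a coarse-to-fine manner. Its expected value lies between the log-partition function and the corresponding free energy at temperature $1+\epsilon$, up to an additive $\epsilon$.

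## 1 Introduction

A segmentation has one label for each pixel, but a good model leaves far fewer bits in doubt. If the labels follow a distribution $p$, an annotator must supply $H(p)/\log 2$ bits on average, and a tool that knows the conditional marginals of $p$ needs only about two more. For the attractive models used in segmentation, no polynomial-time method is known for computing these marginals. Their maximum a-posteriori (MAP) labeling, in contrast, is a minimum cut.

Maji, Hazan and Jaakkola [16] proposed to guide annotation with MAP solvers alone. They perturb each pixel independently, solve the MAP problem, and measure uncertainty by the expected perturbation that the solution collects. They prove that this measure bounds the entropy of the resulting perturb-max distribution, and show empirically that it saves effort. Their work leaves two questions. Can MAP perturbations measure the entropy of the Gibbs model accurately? Can they annotate at nearly the least possible cost?

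Independent perturbations do not settle the first question. If $n$ pixels are tied together and their common label is a fair coin, the entropy is $\log 2$, while the measure of [16] has order $\sqrt n$. A single decision collects noise from every pixel it affects.

We answer both questions positively, up to a factor $1+\epsilon$ and, for the first, an arbitrarily small change of temperature. The idea is to make decisions in order of scale. A sparse random set of pixels is labeled first. The model then splits into a constant number of copies, which receive different perturbations on a slightly denser set, and so on. A large region is decided before most of its noise appears, and that noise cancels between copies. There are only $O(\log n)$ scales, so the construction is one MAP problem of polynomial size.

We first review related work and define the annotation problem. We then prove the perturbation bound and derive an entropy estimate from it. Finally, we turn the bound into an annotation algorithm.

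## 2 Previous work

Hazan and Jaakkola [12] expressed the log-partition function as an alternation of $n$ expectations and $n$ maximizations, and obtained an upper bound by moving all expectations outside. Hazan, Maji and Jaakkola [13] showed that these bounds are self-reducible, a property we reuse in Lemma 1. They also studied MAP problems over many copies of a model, but the general guarantee requires exponentially many copies [14]. Balog et al. [2] related the errors of the partition function bound, the sampler and the entropy bound.

Other approaches need further assumptions or lack a relative guarantee. Barvinok and Samorodnitsky [3] proved that logistic perturbations are asymptotically tight for families of $k$-element sets whose log-cardinality is much larger than $k$. Our treatment of large perturbations uses the same exponential-moment mechanism. The bounds for supermodular models in [7, 20] have unbounded error on the tied-pixel example. Hashing [8] is accurate, but its parity constraints destroy supermodularity. Ferromagnetic Ising models admit an approximation scheme when their fields have a common sign [15]. With the mixed fields that image data produce, the problem is #BIS-hard, that is, as hard as approximately counting independent sets in bipartite graphs [11]. We know of no earlier polynomial-time annotation method whose cost is within a constant factor of the entropy for all supermodular models.

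Several ingredients come from elsewhere. Our copies form a scenario tree, as in multistage stochastic programming [19], with antithetic noise. Labeling random blocks of coordinates together is used in parallel sampling [1], and geometric block sizes appear in masked diffusion [5]. Those works assume access to conditional marginals. Combining positive correlations with an average over an external field is a device of statistical physics; see, for example, [4]. Turning a randomized upper bound into a predictor follows [17]. Our contribution is the construction of Section 4 and the proof that a constant number of branches per scale makes it nearly tight.

## 3 Active annotation framework

Let $y\in\{0,1\}^n$ be a labeling and $\theta$ a real-valued potential. Write
$$p(y)=e^{\theta(y)}/Z(\theta),\qquad \ell(y)=-\log p(y),\qquad H(p)=\sum_y p(y)\ell(y).$$
Logarithms are natural unless marked, and $|x|=\sum_i x_i$ for $x\in[0,1]^n$. The potential is *supermodular* if
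$$\theta(y\vee z)+\theta(y\wedge z)\ge\theta(y)+\theta(z)\quad\text{for all }y,z.$$
This includes the grabcut model of [16] as well as higher-order attractive potentials. A supermodular function can be maximized with polynomially many evaluations and arithmetic operations [18]. We count evaluations of $\theta$, real operations and draws of random variables at unit cost.

The tool knows $\theta$ and chooses an order of the pixels. The annotator knows $y$. We consider three kinds of interaction, each of unit cost.

- **Comparison.** The tool displays a labeling $z$ and asks whether $y\le z$ lexicographically. Equivalently, it asks whether $z$ is either correct or first errs by marking a background pixel as foreground.
- **Verification.** The tool displays labels for a set of pixels and asks whether all are correct.
- **Correction.** The tool guesses the labels one after another, and the annotator pays to fix each wrong guess.

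When $y\sim p$, any procedure that identifies $y$ by binary questions of any kind asks at least $H(p)/\log2$ questions on average [6].

We use three standard facts. First, a standard logistic variable $\gamma$, which is the difference of two independent Gumbel variables, is symmetric and satisfies
$$E\max\{a,b+\gamma\}=\log(e^a+e^b),\qquad Ee^{s\gamma}=\frac{\pi s}{\sin\pi s}\quad(0<|s|<1).\tag{1}$$

Second, labels have nonnegative covariances under a supermodular potential [9]. Fixing labels and adding a linear term $h\cdot y$ preserve supermodularity. Hence every conditional marginal is nondecreasing in every $h_j$. We refer to this as *monotonicity*.

Third, let $X(y)$ be random variables and $s>0$. Jensen's inequality, with the maximum bounded by a sum, gives
$$Ee^{sX(y)}\le p(y)^{-c}\ \text{ for all }y\quad\Longrightarrow\quad E\max_y\Big\{X(y)-\frac{1+c}{s}\,\ell(y)\Big\}\le0.\tag{2}$$

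## 4 Multi-scale MAP perturbations

Fix $\epsilon\in(0,1]$, a growth rate $\sigma\in(0,1]$ and an even integer $m\ge2$. Define scales
$$t_0=0,\qquad t_k=\frac{\epsilon}{2n}(1+\sigma)^{k-1}\quad(1\le k<K),\qquad t_K=\infty,$$
where $K-1$ is the first index at which the middle expression is at least $\log(2n/\epsilon)$. Put $\delta_k=t_k-t_{k-1}$. Then
$$\delta_k=\sigma t_{k-1}\le2\delta_{k-1}\qquad(2\le k<K).\tag{3}$$

Build a complete $m$-ary tree of depth $K$. Each non-root node $v$ receives a block $A_v$ of pixels and a perturbation $\gamma^v\in\mathbb R^{A_v}$. The children of a node at depth $k-1$ are generated in $m/2$ independent pairs, as follows.

1. Form a block $A$ by including, independently with probability $1-e^{-\delta_k}$, each pixel not already used on the path from the root.
2. Draw independent logistic variables $\gamma_i$ for $i\in A$.
3. Give $(A,\gamma)$ to one child and $(A,-\gamma)$ to the other.

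An *assignment* chooses labels $a^v\in\{0,1\}^{A_v}$ at every node. The blocks on the path to a leaf $\omega$ partition the pixels, so they assemble a labeling $y^\omega$ and a perturbation $\gamma^\omega\in\mathbb R^n$. Define
$$W(\theta)=E\max_{(a^v)}\ \frac1{m^K}\sum_\omega\big\{\theta(y^\omega)+\gamma^\omega\cdot y^\omega\big\}.\tag{4}$$
With a single scale, this is the expected MAP value used in [16].

If $\theta$ is supermodular, so is the objective in (4). If $\theta$ is a graph-cut model, one minimum cut maximizes it. The number of copies is $m^K=(2n/\epsilon)^{O(\sigma^{-1}\log m)}$.

**Theorem 1** *For every $\epsilon\in(0,1]$ there are $\sigma$ and $m$, depending only on $\epsilon$, such that for every $n$ and every supermodular $\theta$,*
$$\log Z(\theta)\ \le\ W(\theta)\ \le\ (1+\epsilon)\log Z\Big(\frac{\theta}{1+\epsilon}\Big)+\epsilon.$$

The proof uses three lemmas, none of which needs supermodularity. Along a given path, we write $A_1,\dots,A_K$ for the blocks and $R_k=A_1\cup\dots\cup A_k$, with $R_0=\emptyset$.

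### 4.1 From the bound to a predictor

**Lemma 1** *Draw the blocks of one path and order the pixels block by block. There is a distribution $Q$, depending on this draw, such that for every fixed $y$,*
$$E[-\log Q(y)]\le W(\theta)-\theta(y).$$
*In particular, $\log Z(\theta)\le W(\theta)$.*

**Proof:** For labels $x$ on $R_k$, let $V_k(x)$ be the optimal value of a fresh subtree rooted at depth $k$. Its objective is the average over its leaves, with $x$ fixed and only pixels outside $R_k$ perturbed. Put $W_k(x)=EV_k(x)$, so that $W_0=W(\theta)$ and $W_K(y)=\theta(y)$.

Given $A_k$, let $x$ label $R_{k-1}$ and an initial part of $A_k$. Define
$$F_k(x)=E\max_a\{\gamma\cdot a+V_k(x,a)\},$$
where $a$ labels the rest of $A_k$ and $\gamma$ is fresh logistic noise. If $x$ labels all of $A_k$, then $F_k(x)=W_k(x)$. If it labels none, the average of $F_k(x)$ over $A_k$ is $W_{k-1}(x)$, because all children have the same marginal law.

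Let $i$ be the next pixel of $A_k$, and let $M_0,M_1$ be the random maxima that define $F_k(x,0),F_k(x,1)$. They do not involve $\gamma_i$. By (1) and convexity,
$$F_k(x)=E\log(e^{M_0}+e^{M_1})\ge\log\big(e^{F_k(x,0)}+e^{F_k(x,1)}\big).$$
Define $Q(y_i=b\mid x)\propto e^{F_k(x,b)}$. Then $-\log Q(y_i=b\mid x)\le F_k(x)-F_k(x,b)$. Summing over pixels and averaging over blocks gives
$$E[-\log Q(y)]\le\sum_{k=1}^KE\big[W_{k-1}(y_{R_{k-1}})-W_k(y_{R_k})\big]=W(\theta)-\theta(y).$$
Averaging over $y\sim p$ yields $H(p)\le W(\theta)-E_p\theta$, which is the last claim. □

### 4.2 A single scale

The next lemma bounds what is gained by seeing the noise of a whole block before labeling it. The gain is small if weak fields barely move the marginals. For a strictly positive distribution $P$ of a binary vector $Y$ with mean $q$, define
$$\nu=\sum_iq_i(1-q_i),\qquad J(\eta)=\max_{\|h\|_\infty\le\eta}\log E_Pe^{h\cdot(Y-q)}.$$
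The function $J$ is nonnegative and nondecreasing, and $J(c\eta)\le cJ(\eta)$ for $c\in[0,1]$. We abbreviate $P(Y_A=a_A)$ to $P(a_A)$.

**Lemma 2** *For every $\alpha\in(0,1]$ there are $\lambda>0$ and $C\ge1$ with the following property. For any $P$ and $\delta>0$, let $A$ contain each coordinate independently with probability $1-e^{-\delta}$, and let $\gamma$ be independent logistic noise. Then*
$$S=\max_a\Big\{\sum_{i\in A}\gamma_i(a_i-q_i)+(1+2\alpha)\log P(a_A)\Big\}$$
*satisfies $\lambda^{-1}\log Ee^{\lambda S}\le\alpha\delta\nu+2J(C\delta)$.*

**Proof:** Put $\mu=1/(1+\alpha)$. Since $\mu<1$, we can choose $\Lambda>0$ so that
$$\zeta:=E\big[(\cosh\mu\gamma_i-1)\mathbf 1\{|\gamma_i|>\Lambda\}\big]\le\alpha/8.$$
Set
$$L=1+e^\Lambda,\qquad \kappa=2L/\alpha,\qquad C=e^\kappa,\qquad s=\alpha/(8L^2),\qquad\lambda=s/3.$$

Realize $A$ as $\{i:\tau_i\le\delta\}$, with independent rate-one exponential clocks $\tau_i$. Split it into $A'=\{i\in A:|\gamma_i|>\Lambda\}$ and $A''=A\setminus A'$. Let $q(t,a)$ be the mean of $P$ conditioned to agree with $a$ on $A'\cup\{j\in A'':\tau_j<t\}$, and set
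$$X(a)=\sum_{i\in A''}|q_i(\tau_i,a)-q_i|.$$

Let $\Gamma(x,\gamma)=\max\{\log(1-x),\gamma+\log x\}$. For $|\gamma|\le\Lambda$ this function is $L$-Lipschitz in $x\in[0,1]$, since the argument of the active logarithm is at least $1/L$. For $i\in A''$, the sum of $\gamma_ia_i$ and the conditional log-probability of $a_i$ at time $\tau_i$ is at most $\Gamma(q_i(\tau_i,a),\gamma_i)$. The chain rule therefore gives
$$\sum_{i\in A''}\gamma_ia_i+\log\frac{P(a_A)}{P(a_{A'})}\le\sum_{i\in A''}\Gamma(q_i,\gamma_i)+LX(a).$$
Since $P(a_A)\le P(a_{A'})$, we obtain $S\le S_1+S_2+S_3$, where
$$\begin{aligned}
S_1&=\max_a\Big\{\sum_{i\in A'}\gamma_i(a_i-q_i)+(1+\alpha)\log P(a_{A'})\Big\},\\
S_2&=\sum_{i\in A''}g(q_i,\gamma_i),\qquad g(x,\gamma)=\Gamma(x,\gamma)-\gamma x,\\
S_3&=\max_a\big\{LX(a)+\alpha\log P(a_A)\big\}.
\end{aligned}$$

*Large perturbations.* Bound the maximum in $e^{\mu S_1}$ by a sum. Symmetry of the noise and the inequality $\cosh(cx)-1\le|x|(\cosh c-1)$ for $|x|\le1$ give
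$$Ee^{\mu S_1}\le E_P\,E\exp\Big(\mu\sum_{i\in A'}\gamma_i(Y_i-q_i)\Big)\le E_P\,e^{\delta\zeta\|Y-q\|_1}.$$
For binary $Y_i$ we have $|Y_i-q_i|=2q_i(1-q_i)+(1-2q_i)(Y_i-q_i)$. As $\mu\ge1/2$, it follows that
$$\mu^{-1}\log Ee^{\mu S_1}\le4\zeta\delta\nu+2J(\zeta\delta)\le\tfrac12\alpha\delta\nu+J(C\delta).\tag{5}$$

*Bounded perturbations.* By (1), $Eg(x,\gamma)=0$. The function $g(x,\gamma)+g(x,-\gamma)$ is even and convex in $\gamma$, hence nondecreasing in $|\gamma|$. Thus $E[g(x,\gamma)\mathbf 1\{|\gamma|\le\Lambda\}]\le0$.

For $|\gamma|\le\Lambda$, the function $g(\cdot,\gamma)$ is $2L$-Lipschitz and vanishes at $0$ and $1$. Hence $|g|\le L$ and $g^2\le4L^2x(1-x)$. Using independence and $e^z\le1+z+z^2$ for $|z|\le1$,
$$s^{-1}\log Ee^{sS_2}\le4L^2s\,\delta\nu=\tfrac12\alpha\delta\nu.\tag{6}$$

*Dependence within the block.* Fix a full labeling $y$, and condition on $\gamma$ and $A'$. The clocks of pixels with $|\gamma_i|\le\Lambda$ are still independent and exponential. When clock $i$ rings at time $t$, the sum $X(y)$ increases by the predictable amount $|q_i(t,y)-q_i|\le1$. Since $e^{\kappa x}-1\le Cx$ on $[0,1]$, the exponential martingale of these clocks gives
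$$E\exp\Big(\kappa X(y)-C\int_0^\delta\|q(t,y)-q\|_1\,dt\Big)\le1.$$

Take $h=C\delta\,\mathrm{sign}(q(t,y)-q)$ in the definition of $J$. Restrict the expectation to the event defining $q(t,y)$, whose probability is at least $P(y_A)$, and apply Jensen's inequality. This yields
$$C\delta\|q(t,y)-q\|_1\le J(C\delta)-\log P(y_A).$$
The last two displays imply $E[e^{\kappa X(y)}P(y_A)]\le e^{J(C\delta)}$. Moreover,
$$e^{2S_3/\alpha}=\max_ae^{\kappa X(a)}P(a_A)^2\le\sum_yP(y)\,e^{\kappa X(y)}P(y_A).$$
Consequently,
$$\tfrac\alpha2\log Ee^{2S_3/\alpha}\le J(C\delta).\tag{7}$$

Each function $r\mapsto r^{-1}\log Ee^{rS_j}$ is nondecreasing, and $3\lambda=s\le\min\{\mu,2/\alpha\}$. Hölder's inequality now bounds $\lambda^{-1}\log Ee^{\lambda S}$ by the sum of (5), (6) and (7). □

### 4.3 Summing over scales

An error of $\epsilon\ell(y)$ at each scale would cost a factor of $\log n$ overall. The next lemma supplies one budget for all scales. For a labeling $y$ and a uniform field $u\in\mathbb R$, define
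$$Z_k^u(y)=\sum_{z:\ z_{R_k}=y_{R_k}}p(z)e^{u(|z|-|y|)}.$$
Let $P^u_{k,y}$ be the distribution proportional to these summands, and let $q_k^u(y)$ be its mean.

**Lemma 3** *For every fixed $y$ and every $c\in(-1,1)$,*
$$E\exp\Big((1-|c|)\sum_{k=1}^{K-1}\delta_k\|q_k^{ct_k}(y)-y\|_1\Big)\le\frac1{p(y)}.$$

**Proof:** For $1\le k<K$, put
$$N_k=\sum_{z:\ z_{R_k}=y_{R_k}}p(z)\exp\big(ct_{k-1}(|z|-|y|)+\delta_k\|z-y\|_1\big).$$
A labeling $z$ that agrees with $y$ on $R_{k-1}$ also agrees on $A_k$ with probability $e^{-\delta_k\|z-y\|_1}$. The conditional mean of $N_k$ given the earlier blocks is therefore $Z_{k-1}^{ct_{k-1}}(y)$. Thus $\prod_{k=1}^{K-1}N_k/Z_{k-1}^{ct_{k-1}}(y)$ has mean one.

Since $\big||z|-|y|\big|\le\|z-y\|_1$, Jensen's inequality gives
$$N_k\ge Z_k^{ct_k}(y)\exp\big((1-|c|)\delta_k\|q_k^{ct_k}(y)-y\|_1\big).$$
The partition functions in the product telescope. The first equals $1$ and the last is at least $p(y)$. □

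**Proof of Theorem 1:** Lemma 1 gives the lower bound. For the upper bound, let $p$ be any Gibbs distribution with a supermodular potential, and let $\omega$ be a uniformly random leaf. We show that every assignment, even one chosen with full knowledge of the tree, satisfies
$$E[\gamma^\omega\cdot y^\omega]\le(1+\epsilon)E[\ell(y^\omega)]+\epsilon.\tag{8}$$
The theorem follows by taking $p\propto e^{\theta/(1+\epsilon)}$ and the maximizing assignment in (4).

Set $\alpha=\epsilon/51$ and take $\lambda,C$ from Lemma 2. Choose $\sigma=\alpha^2/(4C^2)$ and an even $m\ge2/(\alpha\lambda)$. Below, all blocks are those on the path to $\omega$.

*The budget.* Define
$$r_k(y)=\|q_k^{-t_k/2}(y)-y\|_1+\|q_k^{t_k/2}(y)-y\|_1,\qquad D(y)=\sum_{k=1}^{K-1}\delta_kr_k(y).$$
Lemma 3 with $c=\pm1/2$ and the Cauchy–Schwarz inequality give $Ee^{D(y)/4}\le1/p(y)$. By (2),
$$ED(y^\omega)\le8E\ell(y^\omega).\tag{9}$$
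Monotonicity gives
$$\|q_k^u(y)-y\|_1\le r_k(y)\qquad\text{for }|u|\le t_k/2.\tag{10}$$

*Decomposition.* A pixel belongs to $A_1\cup A_K$ with probability at most $t_1+e^{-t_{K-1}}\le\epsilon/n$, and $E\max\{0,\gamma_i\}=\log2$. These two blocks contribute at most $\epsilon$ to the left side of (8).

Draw $\rho$ uniformly from $[0,\alpha]$, independently of the tree, the assignment and $\omega$. Put $u_k=\rho t_k$ for $k<K$. These fields occur only in the analysis. For $1\le k\le K$, let
$$\ell_k(y)=\log Z_{k-1}^{u_{k-1}}(y)-\log Z_k^{u_{k-1}}(y)\ge0.$$
This is the negative log-probability of $y_{A_k}$ under $P^{u_{k-1}}_{k-1,y}$.

For $2\le k<K$, apply Lemma 2 to this distribution on the pixels outside $R_{k-1}$, with $\delta=\delta_k$. Each child of the path's node at depth $k-1$ gives a value of $S$. Let $\bar S_k(y)$ be the average of these $m$ values, and let
$$b_k(y)=\alpha\delta_k\nu+2J(C\delta_k)$$
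be the bound in the lemma.

The children share their earlier labels, and hence the vector $q$. The centering terms $\sum_{i\in A_v}\gamma_i^vq_i$ cancel within each pair. Averaging the definition of $S$ over children, and then over nodes, gives
$$E[\gamma^\omega\cdot y^\omega]\le\epsilon+E\sum_{k=2}^{K-1}\big\{\bar S_k(y^\omega)+(1+2\alpha)\ell_k(y^\omega)\big\}.\tag{11}$$

*The log-probabilities.* We have $\partial_u\log Z_k^u(y)=|q_k^u(y)|-|y|$, together with $Z_0^0(y)=1$ and $Z_K^u(y)=p(y)$. By (10),
$$\sum_{k=1}^K\ell_k(y)=\ell(y)+\sum_{k=1}^{K-1}\log\frac{Z_k^{u_k}(y)}{Z_k^{u_{k-1}}(y)}\le\ell(y)+\alpha D(y).\tag{12}$$

*The finite number of copies.* Fix $y$, and condition on $\rho$, $\omega$ and the tree down to depth $k-1$. Independence between pairs, Cauchy–Schwarz within pairs, and Lemma 2 show that
$$\exp\big(\tfrac{\lambda m}2(\bar S_k(y)-b_k(y))\big)$$
has conditional mean at most one. The product over $k$ therefore has mean at most one. By (2) and the choice of $m$,
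$$E\sum_{k=2}^{K-1}\big(\bar S_k(y^\omega)-b_k(y^\omega)\big)\le\alpha E\ell(y^\omega).\tag{13}$$

*Sensitivity to weak fields.* Fix the tree, $\omega$, $y$ and $2\le k<K$. Write
$$t=t_{k-1},\qquad r=r_{k-1}(y),\qquad q^u=q^u_{k-1}(y),\qquad\eta=C\delta_k=C\sigma t.$$
The field $u=u_{k-1}$ is uniform on $[0,\alpha t]$, and $\alpha t+\eta\le t/2$. By (10), $\nu\le\|q^u-y\|_1\le r$.

For $\|h\|_\infty\le\eta$, let $\tilde q$ be the mean after adding the further term $h\cdot Y$ to the potential. Convexity of the log-moment generating function gives
$$\log Ee^{h\cdot(Y-q^u)}\le h\cdot(\tilde q-q^u).$$
By monotonicity, both means lie coordinatewise between $q^{u-\eta}$ and $q^{u+\eta}$. Hence
$$J(\eta)\le\eta\big(|q^{u+\eta}|-|q^{u-\eta}|\big).$$
The function $u\mapsto|q^u|$ is nondecreasing and increases by at most $r$ on $[-t/2,t/2]$. Integrating over $u$ gives
$$E_\rho J(\eta)\le\frac{\eta}{\alpha t}\cdot2\eta r=\tfrac12\alpha\delta_kr.$$
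With (3), we obtain $E_\rho b_k(y)\le2\alpha\delta_kr\le4\alpha\delta_{k-1}r_{k-1}(y)$. Since the assignment does not depend on $\rho$, we may substitute $y=y^\omega$ and get
$$E\sum_{k=2}^{K-1}b_k(y^\omega)\le4\alpha ED(y^\omega).\tag{14}$$

Substituting (12), (13) and (14) in (11), and then using (9),
$$E[\gamma^\omega\cdot y^\omega]\le\epsilon+(1+3\alpha)E\ell(y^\omega)+6\alpha ED(y^\omega)\le\epsilon+(1+51\alpha)E\ell(y^\omega).$$
This is (8). □

### 4.4 Measuring uncertainty

Following [16], define the uncertainty as the expected perturbation collected by the maximizer of (4):
$$U(\theta)=E[\gamma^\omega\cdot y^\omega].$$
Let $H_T$ denote the entropy of the Gibbs distribution of $\theta/T$, so that $H_1=H(p)$.

**Corollary 1** *Let $0<\beta\le1/2$, and use the construction of Theorem 1 with $\epsilon=\beta^2$. For every supermodular $\theta$,*
$$(1-\beta)H_{1-\beta}-\beta\ \le\ U(\theta)\ \le\ (1+2\beta)H_{1+2\beta}+2\beta.$$

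**Proof:** Put $\psi(T)=T\log Z(\theta/T)$ and $\phi(T)=TW(\theta/T)$. The function $\psi$ is convex with derivative $H_T$. Theorem 1 says that
$$\psi(T)\le\phi(T)\le\psi((1+\epsilon)T)+\epsilon T.$$
The function $\phi(T)$ is (4) with its noise multiplied by $T$. Evaluating that objective at the maximizer for $T=1$ gives $\phi(T)\ge\phi(1)+(T-1)U$. Therefore
$$\begin{aligned}
\beta U&\le\psi\big((1+\epsilon)(1+\beta)\big)-\psi(1)+2\epsilon\le(\beta+2\epsilon)H_{1+2\beta}+2\epsilon,\\
\beta U&\ge\psi(1)-\psi\big((1+\epsilon)(1-\beta)\big)-\epsilon\ge(\beta-\epsilon)H_{1-\beta}-\epsilon.
\end{aligned}$$
Divide by $\beta$. □

The degree of the polynomial in Theorem 1 is very large. A much smaller tree already gives a constant factor.

**Corollary 2** *Take $m=2$ and $\sigma=\epsilon=1$, so that (4) has $O(n\log 2n)$ copies. Every potential $\theta$ satisfies*
$$\log Z(\theta)\le W(\theta)\le8\log Z(\theta/8)+1.$$

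**Proof:** Let $p\propto e^{\theta/8}$, and define
$$G(y)=\sum_{k=2}^{K-1}\sum_{i\in A_k}\gamma_i\big(y_i-q^0_{k-1,i}(y)\big),\qquad D_0(y)=\sum_{k=1}^{K-1}\delta_k\|q_k^0(y)-y\|_1.$$
Cancellation between siblings, with the bound on the first and last blocks, gives $E[\gamma^\omega\cdot y^\omega]\le1+EG(y^\omega)$.

By (1) and convexity, $Ee^{2\gamma_ix/5}\le1+|x|/2$ for $|x|\le1$. Conditioning scale by scale and using (3), we get $Ee^{2G(y)/5-D_0(y)}\le1$. Lemma 3 with $c=0$ and Cauchy–Schwarz give $Ee^{G(y)/5}\le p(y)^{-1/2}$. By (2), $EG(y^\omega)\le8E\ell(y^\omega)$, which proves the upper bound. Lemma 1 gives the lower bound. □

## 5 Active annotation

For annotation, the change of temperature can be absorbed into a factor $1+\epsilon$. The resulting guarantee refers to the original model and holds for every labeling, however atypical.

**Theorem 2** *Fix $\epsilon\in(0,1]$. There is a randomized algorithm with the following guarantee for every supermodular $\theta$ and every labeling $y$. Put*
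$$B(y)=(1+\epsilon)\log_2\frac1{p(y)}+3.$$
*The algorithm always recovers $y$ exactly. In the respective interaction models, it uses in expectation at most*

1. *$B(y)+2$ comparisons;*
2. *$1.71B(y)+1$ verifications;*
3. *$B(y)$ corrections.*

*Each interaction takes time polynomial in $n$ and the number of earlier interactions.*

For $y\sim p$, the first bound is $(1+\epsilon)H(p)/\log2+5$. It is thus optimal among all binary questioning strategies, regardless of their running time, up to the factor $1+\epsilon$ and five questions.

**Proof:** Apply Lemma 1 and Theorem 1 to the potential $(1+\epsilon)\theta$. They give
$$E[-\log Q(y)]\le(1+\epsilon)\ell(y)+\epsilon.$$

Replace each value $F_k$ in the definition of $Q$ by an average of $N$ independent MAP values. Each such value differs from its deterministic unperturbed optimum by at most the average over leaves of the $\ell_1$-norm of the noise. Its variance is therefore at most $n^2\pi^2/3\le4n^2$, and the average has mean absolute error at most $2n/\sqrt N$.

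Each conditional log-probability is 1-Lipschitz in each of its two estimates. Taking $N=\lceil16n^4/\epsilon^2\rceil$ adds at most $\epsilon$ to the expected log-loss. Fix the blocks and all sampling randomness in advance. This defines a strictly positive distribution $\hat Q$ whose conditional probabilities, in the chosen order, can be computed in polynomial time. It satisfies
$$E\log_2\frac1{\hat Q(y)}\le(1+\epsilon)\log_2\frac1{p(y)}+\frac{2\epsilon}{\log2}\le B(y).\tag{15}$$

*Comparisons.* We use the Gilbert–Moore code [10]. Associate with each $z$ the point
$$c(z)=\sum_{z'<z}\hat Q(z')+\hat Q(z)/2,$$
and locate $c(y)$ by bisecting $[0,1]$. A threshold question about $c(y)$ is a lexicographic comparison, and the labeling to display is found with $n$ conditional probabilities. The same computation detects when only one labeling remains. Every other point is more than $\hat Q(y)/2$ away from $c(y)$, so $\lceil\log_2(2/\hat Q(y))\rceil$ questions suffice.

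*Verifications.* We ask only about prefixes. The $\hat Q$-mass of the labelings that extend a given prefix and agree with all earlier answers can then be computed efficiently. Start from the empty prefix and repeatedly append the label of larger remaining mass. Stop when the prefix is complete or holds at most $2/3$ of the total remaining mass, and ask about it.

This prefix holds at least $1/3$ of the remaining mass. Hence every answer, except a final confirmation of a complete labeling, multiplies the remaining mass by at most $2/3$. That mass never falls below $\hat Q(y)$, so at most $1+\log_{3/2}(1/\hat Q(y))$ questions are asked.

*Corrections.* Guess the more probable label under $\hat Q$ given the earlier labels. Each wrong guess contributes a factor of at most $1/2$ to $\hat Q(y)$. There are therefore at most $\log_2(1/\hat Q(y))$ corrections.

All three bounds now follow from (15). □

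## 6 Conclusion and future work

MAP solvers suffice to annotate supermodular models at nearly the information-theoretic cost. Once perturbations are arranged by scale, the uncertainty measure of [16] also tracks the Gibbs entropy, up to small changes in value and temperature. Removing the temperature change from Theorem 1 altogether would give a constant-factor approximation to $Z(\theta)$, which is #BIS-hard [11].

These results are theoretical. Our proof gives a polynomial of degree $\exp\exp O(\epsilon^{-1}\log(2/\epsilon))$, and Corollary 2 is the more plausible starting point for an implementation. Our costs count binary answers or corrected pixels, in an order chosen by the tool. It remains open to obtain comparable guarantees for contiguous image windows with costs measured in polygon vertices, and for other MAP-tractable structures such as matchings.
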